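# A Short Proof of Logarithmic Regret in Voting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the logarithmic regret bound for Epsilon-Greedy voting, Theorem 6.5 of Kozik, Yachbes and Ngo. That theorem is stated for every exploration constant $c>0$, and in this generality it is false: if the reward gap is $\Delta$, regret can grow polynomially when $c<1/(8\Delta^2)$. We give a short proof of the claimed bound, for the unchanged strategy, when $c\ge 1/\Delta^2+1/2$. The proof follows an exponential potential whose expectation contracts in every round, and it uses only Hoeffding's lemma. A refinement gives logarithmic regret for all $c\ge 1/(8\Delta^2)+1/2$, which locates the necessary amount of exploration to within an additive $1/2$.

## 1 Introduction

A committee that repeatedly chooses a supplier learns only about the suppliers it hires. Two friends who vote on where to eat learn only about the restaurants they visit. In both cases, everyone may be best served by the same option and still vote against it after a few bad experiences. *How much forced exploration does such a group need, and why does it suffice?*

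[Kozik et al.] model this situation as *Voting Bandits*. Their principal logarithmic guarantee, Theorem 6.5, concerns two greedy voters with similar preferences and an aggregator that explores with probability $\min\{1,4c/t\}$ in round $t$.

**This work.** We give a simpler proof of that guarantee. The printed statement places no condition on $c$ and is false, so we must add one. The strategy and all other hypotheses stay the same. Below, $\Delta$ is the lower bound on the agents' reward gaps that appears in the theorem.

Our positive results are as follows.

1. One short argument bounds the regret for every $c>0$. When $c\ge1/\Delta^2+1/2$, it gives the claimed bound with an absolute constant (Theorem 3.2). The whole proof is Section 3.1.
2. Regret is still logarithmic when $c\ge 1/(8\Delta^2)+1/2$ (Theorem 5.1).
3. The paper's other learning guarantee, for Explore-First, holds as stated and has a proof of a few lines (Theorem 6.1).

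Our negative result shows that the condition on $c$ is needed.

4. For every $c>0$, some instance satisfies the printed hypotheses and has polynomial regret. Such an instance exists for every $\Delta<1/2$ with $c<1/(8\Delta^2)$ (Theorem 4.1).

### 1.1 Related Literature

[Kozik et al.] use a concentration event over all rounds, a sample-size threshold and a stopping time. Section 4 identifies the step of their argument that fails.

The closest correct analysis, and the simplest earlier proof of a logarithmic bound for Epsilon-Greedy that we know, is Theorem 3 of [Auer et al., 2002]. It treats one agent, but it adapts to voting. It compares each empirical mean with the midpoint of the true means, sums over the possible numbers of samples, and splits this sum at a cutoff. Large sample sizes are handled by Hoeffding's inequality, and small ones by Bernstein's inequality for the number of exploratory pulls. [Tracà et al., 2015] follow the same route. We borrow the midpoint comparison, and we replace the remaining steps by a one-step recursion. The sufficiency of exploring at a rate of order $1/(\Delta^2t)$ is also due to Auer et al. The textbook analyses in [Slivkins, 2019] and [Foster and Rakhlin, 2023] use more exploration and give regret of order $T^{2/3}$.

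Our potential is a variant of the standard exponential supermartingale for adaptively collected samples; see, for example, [Shin et al., 2019]. We tune it to lose a fixed fraction of its expected value at each pull, so that a lower bound on the *probability* of a pull makes it decay. We have not seen Epsilon-Greedy analyzed in this way.

Greedy learners are well known to be trapped by unlucky initial samples [Banihashem et al., 2023]. Our counterexample measures how long such a trap survives exploration. In Section 5 we charge a bad estimate to the rounds in which its arm is pulled, an idea familiar from [Agrawal and Goyal, 2013].

## 2 Preliminaries

### 2.1 Voting Bandits

**Setting.** There are two agents and two arms. In round $t$, each agent $i$ casts a vote $a_i^t$, and an aggregator pulls one arm $A_t$. Agent $i$ then receives a fresh reward $r_i^t\in[0,1]$ from a distribution $\mathcal D_{i,A_t}$, independently of the other agent. We write $\mu_{ij}$ for the mean of $\mathcal D_{i,j}$ and $\Delta_i=\mu_{i1}-\mu_{i2}$ for the gap of agent $i$.

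We assume that $|\mu_{1j}-\mu_{2j}|\le\epsilon$ for both arms, where $\epsilon<\Delta_1/2$. The two gaps then differ by at most $2\epsilon$, so
$$\Delta_1,\Delta_2\ \ge\ \Delta:=\Delta_1-2\epsilon>0 .$$
The expected regret of agent $i$ with respect to self is therefore
$$\mathrm{Reg}_i(T)=\Delta_i\sum_{t=1}^T\mathbb P(A_t=2).$$

**Strategy: Epsilon-Greedy.**

- Each agent votes for an arm on which its own past rewards have the highest average. Ties are broken arbitrarily, and an unpulled arm is given the average $1$.
- With probability $\eta_t=\min\{1,4c/t\}$, the aggregator explores by pulling a uniformly random arm. Otherwise it follows a uniformly random vote.

**Notation.** Let $\mathcal F_t$ consist of everything before round $t$, together with the votes of round $t$. Then
$$p_j^t:=\mathbb P(A_t=j\mid\mathcal F_t)=\frac{\eta_t}{2}+\frac{1-\eta_t}{2}\sum_{i=1}^2\mathbf 1\{a_i^t=j\}. \tag{1}$$
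We set $b=\max\{1,4c\}$. Logarithms are natural.

In this notation, Theorem 6.5 of [Kozik et al.] asserts that for every constant $c>0$ and both agents,
$$\mathrm{Reg}_i(T)=O\!\left(c\log T+\frac{\log T}{\Delta^2}\right). \tag{$\star$}$$

### 2.2 Standard Inequalities

Hoeffding's lemma [Hoeffding, 1963] states that if $Y$ takes values in an interval of length $1$, then $\mathbb E[e^{\lambda Y}]\le e^{\lambda\mathbb E[Y]+\lambda^2/8}$ for all real $\lambda$. In particular, for $d>0$,
$$\mathbb E[Y]\le-d\quad\Longrightarrow\quad\mathbb E[e^{4dY}]\le e^{-2d^2}. \tag{2}$$
We also use the following rearrangement of $e^x>1+x$:
$$(1+1/x)(1-e^{-x})>1\qquad(x>0). \tag{3}$$

## 3 Epsilon-Greedy: Logarithmic Regret from a Contraction

**Goal.** We bound the indicator of a wrong vote by a sum of two potentials, one for each arm. Each potential shrinks in expectation when its arm is pulled, and exploration gives each arm a chance to be pulled in every round.

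### 3.1 Analysis

Let $\kappa\in(0,1)$. Call a nonnegative process $Z^t$, adapted to $\mathcal F_t$, a *$\kappa$-potential for arm $j$* if it equals $1$ at $t=1$, stays unchanged when $A_t\ne j$, and satisfies
$$\mathbb E[Z^{t+1}\mid\mathcal F_t,\,A_t=j]\le(1-\kappa)Z^t .$$

**Lemma 3.1 (Contraction).** *Every $\kappa$-potential satisfies $\mathbb E[Z^t]\le\min\{1,b/t\}^{2c\kappa}$. If $2c\kappa\ge1$, this bound is at most $\eta_t$.*

*Proof.* Averaging over $A_t$ and using $p_j^t\ge\eta_t/2$ gives
$$\mathbb E[Z^{t+1}]\ \le\ \mathbb E[Z^t]-\kappa\,\mathbb E[p_j^tZ^t]\ \le\ e^{-\kappa\eta_t/2}\,\mathbb E[Z^t]. \tag{4}$$
The first claim follows by iteration, since $\sum_{s<t}\eta_s\ge\int_b^t\frac{4c}{x}\,dx=4c\log(t/b)$ for $t\ge b$. If $2c\kappa\ge1$, then $b=4c$, so the bound equals $\eta_t^{2c\kappa}\le\eta_t$. $\square$

**Theorem 3.2.** *Let $\kappa=1-e^{-\Delta^2/2}$. For every $c>0$ and $t\ge1$,*
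$$\mathbb P(A_t=2)\le\frac{\eta_t}{2}+2\min\{1,b/t\}^{2c\kappa}.$$
*If $c\ge 1/\Delta^2+1/2$, then for both agents and all $T$,*
$$\mathrm{Reg}_i(T)\le10\,c\,\Delta_i\,(1+\log T).$$

*Proof.* Fix an agent $i$, let $\theta=(\mu_{i1}+\mu_{i2})/2$, and define
$$U^t=\exp\Big(2\Delta\sum_{s<t:\,A_s=1}(\theta-r_i^s)\Big),\qquad V^t=\exp\Big(2\Delta\sum_{s<t:\,A_s=2}(r_i^s-\theta)\Big).$$
Given the past and the arm pulled, each new summand has mean $-\Delta_i/2\le-\Delta/2$. By (2) with $d=\Delta/2$, the processes $U$ and $V$ are $\kappa$-potentials for arms $1$ and $2$.

If $U^t<1$ and $V^t<1$, then both arms have been pulled, the agent's average for arm $1$ is above $\theta$, and its average for arm $2$ is below $\theta$. The agent then votes for arm $1$. Hence
$$\mathbf 1\{a_i^t=2\}\le U^t+V^t .$$
Taking expectations and applying Lemma 3.1 and (1) proves the first claim.

If $2c\ge1+2/\Delta^2$, then $2c\kappa\ge1$ by (3). Thus $\mathbb P(A_t=2)\le\frac52\eta_t\le10c/t$, and summing over $t$ proves the second claim. $\square$

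Since $\Delta_i\le1$, the second claim gives $(\star)$ with an absolute constant. The first claim shows that regret is sublinear for every $c>0$.

### 3.2 Extensions

**More agents and arms.** [Kozik et al.] ask for an extension to $N$ agents and $K$ arms. Suppose every agent's mean for arm $1$ exceeds its other means by at least $\Delta$. Take $\eta_t=\min\{1,2Kc/t\}$ and $b=\max\{1,2Kc\}$. Lemma 3.1 holds with the same proof, now using $p_j^t\ge\eta_t/K$. Comparing arm $1$ with any arm $j\ne1$ as above gives
$$\mathbb P(A_t=j)\le\eta_t/K+2\min\{1,b/t\}^{2c\kappa}.$$
So the same condition on $c$ gives logarithmic regret, with no dependence on $N$.

**A warm start.** One can obtain $(\star)$ for every $c>0$ by changing the aggregator so that it first pulls each of the two arms $m=\lceil2\log T/\Delta^2\rceil$ times. After these rounds, $U^t$ and $V^t$ have expectation at most $(1-\kappa)^m\le1/T$. Hence $\mathrm{Reg}_i(T)\le m+2c(1+\log T)+2$.

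## 4 Too Little Exploration Gives Polynomial Regret

Step 5 of Appendix B.5 in [Kozik et al.] considers the first time $\tau$ at which both arms have been pulled at least $m$ times. It asserts that the larger of the two pull counts at time $\tau$ equals $m$. Only the smaller count must equal $m$, and the bad arm may be pulled for a very long time before $\tau$. The following example shows that the conclusion itself fails.

**Example.** Let $0<\Delta<1/2$ and $\mu=1/2+\Delta$. For both agents, arm $1$ pays a Bernoulli$(\mu)$ reward and arm $2$ always pays $1/2$. The hypotheses of Section 2.1 hold with $\epsilon=0$.

**Theorem 4.1.** *In this instance, $\mathrm{Reg}_i(T)=\Omega(T^{1-\beta})$ for every $c>0$ and every $\beta>8c\Delta^2$. In particular, $(\star)$ fails when $c<1/(8\Delta^2)$, even if its hidden constant may depend on $c$ and on the instance.*

For instance, $c=1$ and $\Delta=1/4$ give regret $\Omega(T^{0.49})$.

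*Proof.* Choose $\rho\in(0,1-4\Delta^2)$ with $2c(1-\rho)\le\beta$. Draw in advance, independently, the aggregator's exploration decisions and each agent's sequence of rewards from arm $1$. Let $G_n$ be the event that, for both agents, the first $n$ running averages of this sequence are all below $1/2$.

We first bound $\mathbb P(G_n)$. View an agent's sequence as a walk that steps up on a $1$ and down on a $0$, and let $k=\lfloor n/2\rfloor$. The number of paths with $2k+1\ge n$ steps that are negative after every step and end at $-1$ is the Catalan number
$$\frac1{k+1}\binom{2k}{k}\ge\frac{4^k}{(k+1)(2k+1)}\ge\frac{4^k}{(n+1)^2}.$$
Each such path has probability $\mu^k(1-\mu)^{k+1}$, and $4\mu(1-\mu)=1-4\Delta^2$. The two agents' walks are independent, so
$$\mathbb P(G_n)\ge\frac{(1-\mu)^2(1-4\Delta^2)^n}{(n+1)^4}\ge a\rho^{\,n}$$
for some $a>0$ that does not depend on $n$.

Now fix $t\ge2$. Let $F$ count the rounds among $2,\dots,t-1$ in which the aggregator explores and picks arm $1$. Suppose that it also does so in round $1$, and that $G_{F+1}$ holds. By induction on the round, both agents vote for arm $2$ in all of rounds $2,\dots,t$. Indeed, while they do so, arm $1$ is pulled only by exploration. It therefore has between $1$ and $F+1$ samples, and both of its averages are below $1/2$.

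When both votes are for arm $2$, we have $p_2^t\ge1/2$. By independence,
$$\mathbb P(A_t=2)\ge\frac{\eta_1}{4}\,a\,\mathbb E[\rho^{F+1}]=\frac{\eta_1a\rho}{4}\prod_{s=2}^{t-1}(1-x_s),\qquad x_s=\frac{(1-\rho)\eta_s}{2}.$$
Here $x_s\le\min\{1/2,\beta/s\}$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, the product is at least $e^{-\beta^2}t^{-\beta}$. Summing over $t$ finishes the proof. $\square$

## 5 The Exploration Threshold Is Within 1/2 of $1/(8\Delta^2)$

Theorems 3.2 and 4.1 leave a constant factor between the sufficient and the necessary values of $c$. The same potentials remove it. The reason is that a single correct vote already gives arm $1$ probability $1/2$, so a long trap requires both agents to be wrong.

**Theorem 5.1.** *If $c\ge1/(8\Delta^2)+1/2$, then for both agents and all $T$,*
$$\mathrm{Reg}_i(T)\le6c\,(1+\log T)+C_\Delta,$$
*where $C_\Delta$ depends only on $\Delta$.*

*Proof.* By (3) and continuity, there is $d\in(0,\Delta)$, depending only on $\Delta$, such that
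$$\Big(1+\frac1{4\Delta^2}\Big)\big(1-e^{-4d^2}\big)\ge1 .$$
Put $\delta=\Delta-d$ and $\theta_i=\mu_{i2}+\delta$, so that $\theta_i\le\mu_{i1}-d$. Define
$$U_i^t=\exp\Big(4d\sum_{s<t:\,A_s=1}(\theta_i-r_i^s)\Big),\qquad V_i^t=\exp\Big(4\delta\sum_{s<t:\,A_s=2}(r_i^s-\theta_i)\Big).$$
By (2), these are potentials for arms $1$ and $2$, with parameters $\kappa_U=1-e^{-2d^2}$ and $\kappa_V=1-e^{-2\delta^2}$. The agents' rewards are independent, so $U_1U_2$ is a $(1-e^{-4d^2})$-potential for arm $1$. Lemma 3.1 and the choice of $d$ give $\mathbb E[U_1^tU_2^t]\le\eta_t$.

We claim that
$$p_2^t\le\frac{\eta_t}{2}+U_1^tU_2^t+\sum_{i=1}^2\big(p_1^tU_i^t+p_2^tV_i^t\big). \tag{5}$$
This is immediate if some $V_i^t\ge1$. Otherwise, as in Theorem 3.2, any agent $i$ who votes for arm $2$ has $U_i^t\ge1$. There are three cases.

- If nobody votes for arm $2$, then $p_2^t=\eta_t/2$.
- If only agent $i$ does, then $p_2^t=p_1^t\le p_1^tU_i^t$.
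- If both do, then $p_2^t\le1\le U_1^tU_2^t$.

This proves (5). The first inequality in (4) telescopes to $\sum_t\mathbb E[p_j^tZ^t]\le1/\kappa$ for any $\kappa$-potential for arm $j$. Taking expectations in (5) and summing, we obtain
$$\sum_{t=1}^T\mathbb P(A_t=2)\le\frac32\sum_{t=1}^T\eta_t+\frac2{\kappa_U}+\frac2{\kappa_V}.$$
The theorem follows from $\eta_t\le4c/t$ and $\Delta_i\le1$. $\square$

## 6 Explore-First Needs Only a Maximal Inequality

For completeness, we reprove Theorem 5.4 of [Kozik et al.], with no added hypothesis and no factor of $\log T$. The argument is the textbook bound on an expected maximum [Boucheron et al., 2013, Section 2.5].

**Strategy: Explore-First.** There are $N$ agents and $K\ge2$ arms. The aggregator ignores the votes while it pulls each arm $n$ times, and afterwards follows a uniformly random vote. In that second phase, agent $i$ always votes for an arm $\hat a_i$ that maximizes its first-phase average $\hat\mu_{ij}$.

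The regret with respect to the aggregator, $\mathrm{Reg}_i^{\mathrm{agg}}$, is the expected gain to agent $i$ from replacing its votes by the best fixed arm while the other votes are held fixed.

**Theorem 6.1.** *If $\alpha T/K\le n\le T/K$ with $\alpha\in(0,1)$, then*
$$\mathrm{Reg}_i^{\mathrm{agg}}\le\frac{T-nK}{N}\sqrt{\frac{\log K}{2n}}\le\frac1N\sqrt{\frac{KT\log K}{2\alpha}}.$$

*Proof.* Let $j^*$ be a best arm for agent $i$. Its vote is followed with probability $1/N$ in each of $T-nK$ rounds, so $\mathrm{Reg}_i^{\mathrm{agg}}=\frac{T-nK}{N}\,\mathbb E[\mu_{ij^*}-\mu_{i\hat a_i}]$.

Write $\xi_j=\hat\mu_{ij}-\mu_{ij}$. The choice of $\hat a_i$ gives $\mu_{ij^*}-\mu_{i\hat a_i}\le\max_j\xi_j-\xi_{j^*}$, and $\mathbb E[\xi_{j^*}]=0$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\big[\max_j\xi_j\big]\le\frac1\lambda\log\sum_j\mathbb E[e^{\lambda\xi_j}]\le\frac{\log K}{\lambda}+\frac{\lambda}{8n}.$$
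Take $\lambda=\sqrt{8n\log K}$. $\square$

## 7 Conclusion

### 7.1 Summary of Results

Logarithmic regret for Epsilon-Greedy voting follows from the recursion (4) and the inequality $\mathbf 1\{a_i^t=2\}\le U^t+V^t$. The proof needs no concentration event, no stopping time and no estimate of how many times an arm has been pulled. It does need a lower bound on $c$, which the original statement omits. For $\Delta<1/2$, regret can be polynomial when $c<1/(8\Delta^2)$, and it is always logarithmic when $c\ge1/(8\Delta^2)+1/2$.

### 7.2 Future Directions

We have not determined the exact threshold within the remaining interval of length $1/2$, nor the best constant $C_\Delta$ in Theorem 5.1. It would also be interesting to find the threshold for $N$ agents. Section 5 suggests that independent voters do some exploring for one another, so a larger group may need less help from its aggregator.
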